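\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Prob}{Problem}
\newtheorem{Assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{User Activity Detection When the Number of Active Users Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frey, Bjelakovi\'c and Sta\'nczak showed that about $ek\log(n/k)$ disjunctions reduce $n$ users to $O(k)$ candidates that include all $k$ active ones. Their scheme has to be tuned to $k$. We remove this requirement and lower the leading constant. One non-adaptive schedule, independent of $k$, gives the same guarantee with the same receiver, and $e$ is replaced by $\kappa\approx2.55$ as $k$ and $n/k$ grow. We then determine, to first order, the optimal number of slots over all schedules independent of $k$ and all receivers. This second result assumes an error probability that vanishes at most polynomially fast in $n$, and a range of $k$ of unbounded ratio between $\omega(\log n)$ and $n^\beta$, $\beta<1$. The constants $(\log2)^{-2}$ and $(\log2)^{-1}$ of group testing with known $k$ become $\kappa$ and $\kappa'\approx1.79$. The optimum is approached by a receiver that decides by itself when to stop and runs in time $O(n\log^2n)$.
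\end{abstract}

\section{Introduction}

\subsection{Motivation}
In a random access network, a receiver must find the few active nodes in a large population. Frey, Bjelakovi\'c and Sta\'nczak~\cite{FBS} treat this as group testing. In each slot the receiver learns whether a random set of nodes contains an active one, and it discards the whole set if not. Their main theorem states that with $k$ active and $N$ inactive nodes, fewer than $Ck$ inactive nodes remain with probability at least $1-\eps$ after
\begin{equation}\label{eq:source}
\ell\ge e(k+1)\Big(\log\frac Nk+\log\frac1\eps+\log\frac1C\Big)
\end{equation}
slots. For this, each node joins each slot with probability $1/(k+1)$, so all nodes must know $k$. But $k$ is part of the state that is being detected. We ask how many slots are needed when the transmissions may depend on the population size and on the design targets $C,\eps$, but not on $k$.

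\subsection{Related Work}
The receiver of~\cite{FBS} is known as COMP~\cite{Chan}. For known $k$, giving all nodes about the same number of slots improves $e$ to $(\log2)^{-2}$~\cite{DVPS,ZH,JAS}, which is still the best constant known for COMP~\cite{TS}. For known $k=\Theta(n^\theta)$, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL} found the threshold for exact recovery by any receiver,
\begin{equation}\label{eq:known}
k\max\Big\{\frac{\log(n/k)}{\log2},\frac{\log k}{(\log2)^2}\Big\}.
\end{equation}
McMorrow and Scarlett~\cite{MS} found the threshold for recovering a slightly enlarged superset. All these designs are tuned to $k$.

There are two standard ways to handle unknown $k$. One is to estimate it and adapt later tests to the estimate~\cite{DM}, which needs feedback to the nodes before detection ends. The other is to try the guesses $1,2,4,\dots$ in turn, as in conflict resolution~\cite{KG}, which costs a factor of up to $4$. Our model, in which the only feedback is a final stop signal, follows the rateless random access codes of Yavas, Kostina and Effros~\cite{YKE}. Their codes use one input distribution throughout. For disjunctions, no single density suits a wide range of $k$. We are not aware of earlier sharp constants for group testing in this model.

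We borrow several ideas. Participation probabilities that decay like the reciprocal of the slot index were used for set reconciliation by Yang, Gilad and Alizadeh~\cite{YGA}. The coupled schedule and its receiver in Section~\ref{sec:opt} adapt the SPIV algorithm of~\cite{CGHL} to slots of unequal load. Our lower bound for a single $k$ builds on the correlation argument of M\'ezard and Toninelli~\cite{MT} and its development in~\cite{CGHL,MS}. We make that bound depend on the density of every slot, which allows us to average it over $k$.

\subsection{Outline}
Section~\ref{sec:prob} states the problem and Section~\ref{sec:scheme} describes the scheme. Section~\ref{sec:analysis} proves the counterpart of~\eqref{eq:source} for unknown $k$. Section~\ref{sec:num} evaluates the constants. Section~\ref{sec:opt} gives matching upper and lower bounds in the asymptotic regime of Assumption~\ref{as}.

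\subsection{Notation}
Logarithms are natural. For $v>0$ let
\begin{gather*}
g(v)=-\log(1-e^{-v}),\qquad f(v)=v\,g(v),\\
h(v)=ve^{-v}+(1-e^{-v})g(v).
\end{gather*}
Thus $h(v)$ is the binary entropy of $e^{-v}$. For $x>0$ let
\[
F(x)=x\int_x^\infty\frac{f(v)}{v^2}\,dv,\qquad
H(x)=x\int_x^\infty\frac{h(v)}{v^2}\,dv .
\]
The functions $f,h,F,H$ extend continuously by $0$ at $0$. We put
\[
\kappa=1/\max F,\qquad\kappa'=1/\max H .
\]
The standard concentration and correlation inequalities that we use can be found in~\cite{BLM}.

\section{Problem Statement and Objectives}\label{sec:prob}
There are $n=N+k$ nodes. A fixed set $K$ of $k\ge1$ of them is active.

\begin{definition}
A \emph{schedule} is a random sequence of sets of nodes, called \emph{slots}, drawn in advance from randomness shared by the nodes and the receiver. A slot is \emph{true} if it contains an active node and \emph{false} otherwise. A schedule is \emph{oblivious} if its distribution does not depend on $k$.
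\end{definition}

As in the main theorem of~\cite{FBS}, the receiver obtains the truth values without error.

\begin{Prob}
Find an oblivious schedule that lets the receiver output, with probability at least $1-\eps$, a set containing $K$ and fewer than $Ck$ other nodes. The number of slots used should be small for all $k$ simultaneously.
\end{Prob}

An early slot is read for every $k$, so its size has to be a compromise. Our objective is to find the best compromise. We do not lower the bounds available for known $k$; Theorem~\ref{thm:opt} shows that oblivious schedules must pay more.

\section{Scheme}\label{sec:scheme}
A \emph{frame} of length $q$ consists of $q$ slots. Each node joins exactly one of them, uniformly and independently of all other choices. Given lengths $q_1,q_2,\dots$, the scheme is as follows.
\begin{enumerate}
\item Initially all nodes are \emph{potentially active}.
\item The frames are run in order. Active nodes send \emph{true} in the slots they have joined, and all other messages are \emph{false}.
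\item After a false slot, the receiver removes its members from the potentially active nodes.
\end{enumerate}
No active node is ever removed. We write $N_\ell$ for the number of inactive nodes that are still potentially active after $\ell$ slots.

\begin{remark}
The lengths, fixed in Lemma~\ref{lem:lengths}, grow almost geometrically. Changing $k$ therefore shifts the range of useful frames but hardly changes their loads $k/q_i$.
\end{remark}

\section{Analysis}\label{sec:analysis}
In this section $c$ denotes a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
For all $n$, $C>0$, $\eps\in(0,1)$ and integers $D\ge1$ there are frame lengths, independent of $k$, with the following property. For every $k$ with $Ck\le n$ and $D\le\min\{k,\lceil Ck\rceil\}$, we have $\PP(N_\ell\ge Ck)\le\eps$ provided that
\begin{multline}\label{eq:main}
\ell\ge\kappa\big(k+D+c\log(k+1)\big)\\
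\cdot\Big(\log\frac nk+\frac1D\log\frac1\eps+\log\frac1C+c\Big).
\end{multline}
\end{theorem}

The choice $D=1$ covers every $k$, since nothing is to be proved when $Ck>n$. It gives~\eqref{eq:source} with $\kappa<e$ in place of $e$, up to terms of lower order as $k$ and $n/(Ck\eps)$ grow. A larger $D$ also reduces the cost of a small $\eps$. For exact detection we obtain the following.

\begin{cor}\label{cor:exact}
For all $n$ and $\eps\in(0,1)$ there are frame lengths, independent of $k$, such that for every $k$ we have $\PP(N_\ell>0)\le\eps$ provided that
\[
\ell\ge\ell_1(k):=\kappa\big(k+c\log(k+1)\big)\Big(\log\frac n\eps+c\Big).
\]
\end{cor}

\begin{remark}
Here the receiver can stop at the first $\ell$ with $\ell\ge\ell_1(k+N_\ell)$, because it sees the number $k+N_\ell$ of potentially active nodes. With probability at least $1-\eps$ it then stops at slot $\lceil\ell_1(k)\rceil$ with output $K$.
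\end{remark}

We first collect some calculus, then analyze one frame, and then choose the lengths.

\begin{lemma}\label{lem:calc}
\begin{enumerate}
\item[(i)] $f$ and $h$ increase on $(0,\log2)$ and then decrease to $0$.
\item[(ii)] $F$ and $H$ are strictly concave on $[0,\log2]$ and have negative derivatives on $[\log2,\infty)$.
\item[(iii)] $f\le h$, the function $e^vf(v)$ is increasing, and $(e^vh(v))'=e^vg(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $y=e^{-v}$. Part (i) is clear for $h$. The function $f=\log y\,\log(1-y)$ is symmetric about $y=1/2$. Its derivative in $y$ has the sign of $(1-y)\log(1-y)-y\log y$, which is strictly concave on $[0,1/2]$ and vanishes at both ends.

For (ii), $F'(x)=\int_x^\infty(f(v)-f(x))v^{-2}dv$ and $F''(x)=-f'(x)/x$, and likewise for $H$. Now use (i).

For (iii), $\log t\le t-1$ gives
\[
\frac hf=\frac{y}{-\log(1-y)}+\frac{1-y}{-\log y}\ge(1-y)+y .
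\]
Next, $f+f'=(1+v)g-v/(e^v-1)$ is positive, because $g>e^{-v}$ and $1-e^{-v}\ge v/(1+v)$. The last identity follows by differentiating $e^vh=v+(e^v-1)g$.
\end{proof}

\begin{lemma}\label{lem:frame}
In a frame of length $q$ with $k$ active nodes, $D$ given inactive nodes all join true slots with probability at most $\big(1-(1-1/q)^{k+D-1}\big)^D$.
\end{lemma}
\begin{proof}
Let $y=1-(1-1/q)^k$. The occupancy numbers of independently thrown balls are negatively associated~\cite{DR}, so $r$ given slots are all true with probability at most $y^r$. Let $R_d$ be the number of distinct slots joined by the first $d$ of the given nodes. The probability in question is at most $\EE y^{R_D}$, and
\[
\EE(y^{R_{d+1}}\mid R_d)=y^{R_d}\big(1-(1-y)(1-R_d/q)\big).
\]
The first factor is non-increasing in $R_d$ and the second is non-decreasing. So the mean of the product is at most the product of the means. The second factor has mean $1-(1-1/q)^{k+d}$, and induction on $d$ completes the proof.
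\end{proof}

\begin{lemma}\label{lem:lengths}
Let $A:(0,\infty)\to[1,\infty)$ satisfy $0\le A(u)-A(u')\le\log(u'/u)$ for $u\le u'$. There are frame lengths such that, for every integer $j\ge1$, the frames completed within the first $\kappa(j+c\log(j+1))(A(j)+c)$ slots satisfy
\[
\prod_i\big(1-(1-1/q_i)^j\big)\le e^{-A(j)} .
\]
\end{lemma}
\begin{proof}
Let $x<\log2$ maximize $F$, and put $J=F(x)/x=1/(\kappa x)$. Fix $u_0\in(0,1]$ such that $f(v)\le f(x/2)$ for all $v\ge x/u_0$. Define $u_1,u_2,\dots$ and the lengths by
\[
\int_{u_{i-1}}^{u_i}A(u/2)\frac{du}u=J,\qquad q_i=\lceil u_i/x\rceil+1 .
\]
Let $\tau$ be the first index with $u_\tau\ge j+u_0$. Since $1-1/q\ge e^{-1/(q-1)}$, the $i$th factor of the product is at most $e^{-g(jx/u_i)}$. The function $g(jx/u)$ increases with $u$, and $A(u/2)\ge A(j)$ for $u\le2j$. Hence
\[
\sum_{i=1}^\tau g(jx/u_i)\ge\frac{A(j)}J\int_{u_0}^{j+u_0}\frac{f(jx/u)}{jx}\,du .
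\]
We have $f(jx/u)\le f(x/2)$ on $(0,u_0)$ and $f(jx/u)\ge f(x/2)$ on $(j,j+u_0)$. So the integral is at least the same integral over $(0,j)$, which equals $J$. The first $\tau$ frames therefore give the product bound.

It remains to count their slots. As $A\ge1$, we have $u_i\le e^Ju_{i-1}$, so the last two frames have length $O(j)$. Moreover $Ju_i\le\int_{u_i}^{u_{i+1}}A(u/2)\,du$, whence
\[
\sum_{i\le\tau-2}\frac{u_i}x\le\kappa\int_0^{j+1}A(u/2)\,du\le\kappa(j+1)(A(j)+2).
\]
Rounding adds at most $2\tau$ slots, and
\[
\tau\le1+\frac1J\int_{u_0}^{2j}A(u/2)\frac{du}u=O\big(A(j)\log(j+1)+j\big).
\]
Adding these contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:exact}]
Let $L=\lceil Ck\rceil\ge D$. Suppose any $D$ given inactive nodes all remain with probability at most $\pi^D$. Markov's inequality for $\binom{N_\ell}D$ gives
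\begin{equation}\label{eq:moment}
\PP(N_\ell\ge L)\le\binom ND\binom LD^{-1}\pi^D\le\Big(\frac{en\pi}L\Big)^D,
\end{equation}
since $L(L-1)\cdots(L-D+1)\ge(L!)^{D/L}\ge(L/e)^D$. Apply Lemma~\ref{lem:lengths} with
\[
A(u)=\max\Big\{1,\ \log\frac{2en}{Cu}+\frac1D\log\frac1\eps\Big\}
\]
and $j=k+D-1\in[k,2k]$. Condition~\eqref{eq:main} provides the required number of slots. The frames are independent, so Lemma~\ref{lem:frame} allows $\pi=e^{-A(j)}\le\eps^{1/D}Ck/(en)$. Then~\eqref{eq:moment} is at most $\eps$.

For the corollary, take $A\equiv\max\{1,\log(n/\eps)\}$, $D=1$ and $j=k$. This gives $\EE N_\ell\le\eps$.
\end{proof}

\section{Numerical Values}\label{sec:num}
Expanding $g$ gives $F(x)=x\sum_{j\ge1}E_1(jx)/j$, where $E_1(t)=\int_t^\infty e^{-v}v^{-1}dv$. The first four terms at $x=1/4$ show
\[
F(1/4)>\tfrac14(1.044+0.279+0.113+0.054)>1/e,
\]
so $\kappa<e$. Numerically, $F$ has its maximum $0.392$ near $x=0.275$, and $H$ has its maximum $0.558$ near $x=0.283$. The table compares the resulting coefficients of $k\log(n/k)$ for fixed $C$ and slowly vanishing $\eps$. The last column refers to $k=n^\theta$ with small $\theta$.

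\begin{center}
\begin{tabular}{lcc}
\hline
 & COMP & any receiver\\
\hline
known $k$, \cite{FBS} & 2.72 & --\\
known $k$, \cite{JAS,CGHL,MS} & 2.08 & 1.44\\
unknown $k$, doubling and restarting & 8.33 & 5.77\\
unknown $k$, Theorems~\ref{thm:main} and~\ref{thm:opt} & 2.55 & 1.79\\
\hline
\end{tabular}
\end{center}

\section{The Optimal Number of Slots}\label{sec:opt}
We now allow any receiver. It \emph{succeeds} if its output contains $K$ and fewer than $L$ inactive nodes.

\begin{Assume}\label{as}
$C>0$ and $\beta\in(0,1)$ are fixed and $n\to\infty$. We have $\eps\to0$ and $\log(1/\eps)=O(\log n)$. The number $k$ ranges over the integers of an interval $[k_1,k_2]$ with $k_1/\log n\to\infty$, $k_2/k_1\to\infty$ and $k_2\le n^\beta$.
\end{Assume}

Put $a(k)=\log(n/k)$. We treat two tasks together.
\begin{itemize}
\item \emph{List task:} $L=\lceil Ck\rceil$ and $b(k)=\min\{\log(k/\eps),a(k)\}$.
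\item \emph{Exact task:} $L=1$ and $b(k)=\log(k/\eps)$. Here we also assume $\eps\ge k_2/n$.
\end{itemize}
Define
\begin{equation}\label{eq:sigma}
\sigma(k)=\min_{x>0}\max\Big\{\frac{a(k)}{H(x)},\frac{b(k)}{F(x)}\Big\}.
\end{equation}

\begin{theorem}\label{thm:opt}
Under Assumption~\ref{as}, the following hold for either task, every fixed $\delta\in(0,1)$ and all large $n$.
\begin{enumerate}
\item[(a)] There are an oblivious schedule and a receiver that is not told $k$ such that, for every $k\in[k_1,k_2]$ and every active set of size $k$, the receiver stops within $(1+\delta)k\sigma(k)$ slots and succeeds with probability at least $1-\eps$. It uses $O(n\log^2n)$ operations.
\item[(b)] No oblivious schedule allows this success probability for all such active sets within $(1-\delta)k\sigma(k)$ slots, even if the receiver is told $k$.
\item[(c)] No oblivious schedule gives $\EE N_\ell\le Ck$ for all such active sets at $\ell=\lfloor(1-\delta)\kappa k\log(n/k)\rfloor$.
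\end{enumerate}
\end{theorem}

Formula~\eqref{eq:sigma} takes the place of~\eqref{eq:known} when $k$ is unknown. In the list task with $\eps\le k^2/n$ we have $b=a$, and $F\le H$ gives $\sigma(k)=\kappa\log(n/k)$. In that case Theorem~\ref{thm:main}, with slowly growing $D$, is optimal to first order among all oblivious schedules and all receivers. At the other end, $\sigma(k)=\kappa'\log(n/k)$ whenever $b/a$ is at most the value of $F/H$ at the maximizer of $H$, which is about $0.70$.

\begin{remark}
The receiver in (a) may omit an active node when it fails. Part (c) shows that $\kappa$ is optimal for the mean of $N_\ell$ throughout Assumption~\ref{as}. We do not decide whether it is also optimal for the tail of $N_\ell$ when $\eps$ is much larger than $k^2/n$.
\end{remark}

In the proofs, an event is \emph{overwhelming} if it has probability $1-n^{-\omega(1)}$. Let
\[
\zeta=\max\{(k^{-1}\log n)^{1/3},\ 1/\log n\}.
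\]
Then $\zeta\to0$ and $\zeta^2k=\omega(\log n)$. By the bounded differences inequality, a function of $O(k)$ independent choices, each affecting it by $O(1/k)$, is within $\zeta$ of its mean with overwhelming probability. We refer to this as \emph{concentration}.

\subsection{Proof of part (a)}
Extend $a,b,\sigma$ to real $u\in[1,2k_2]$. There $a$ and $\sigma$ are $\Theta(\log n)$, and $0\le b=O(\log n)$. By Lemma~\ref{lem:calc}, the maximum in~\eqref{eq:sigma} is strictly convex in $x$ on $(0,\log2]$ and increasing afterwards. So its minimizer $x(u)$ is unique, lies between the maximizers of $F$ and $H$, and depends continuously on $b/a$. Consequently $\sigma$ is $O(1)$-Lipschitz in $\log u$, and $x(u)$ changes by $o(1)$ when $u$ changes by a bounded factor.

We use large constants $\Lambda,s,m$ and a small constant $\eta$, chosen in this order depending on $\delta$.

\emph{1) Schedule.} Each node joins one of the groups $1,\dots,m$ independently and uniformly. With overwhelming probability every group contains $(1+o(1))k/m$ active nodes. We condition on such a grouping.

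A \emph{window} is a set $\{t,\dots,t+s-1\}$ with $2-s\le t\le m$. The schedule runs in stages. Stage $i$ has one frame of length $q_i$ for each window, joined only by the groups in that window. So each node joins $s$ slots per stage. Starting from $u_0=1$, and as long as $u_i\le2k_2$, put
\begin{gather*}
x_i=x(u_i),\qquad q_i=\Big\lceil\frac{su_i}{mx_i}\Big\rceil+1,\\
\log\frac{u_{i+1}}{u_i}=\frac{s}{(1+\delta/2)\,x_i\,\sigma(u_i)} .
\end{gather*}
There are $O(\log^2n)$ stages, and $u_{i+1}/u_i\to1$. The number of slots in stage $i$ is at most
\[
(1+s/m)(1+\delta/2)\sigma(u_i)(u_{i+1}-u_i)+O(1).
\]
By the Lipschitz property, the stages with $u_i\le(1+3\eta)k$ have at most
\[
(1+s/m)(1+\delta/2)(1+3\eta+o(1))\,k\sigma(k)
\]
slots in total. We choose $m$ and $\eta$ so that this is below $(1+\delta)k\sigma(k)$.

\emph{2) Stopping.} The receiver stops after the first stage $i$ in which the frame of the window $\{1,\dots,s\}$ has at least a fraction $e^{-x_i/(1+2\eta)}$ of false slots. This frame contains $k'=(1+o(1))sk/m$ active nodes.

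If $q_i\le k'/2$, stopping requires these nodes to occupy at most half of the slots, which has probability at most $2^{q_i-k'}\le2^{-k'/2}$. In the other stages with $u_i\le2k$, concentration shows that the fraction of false slots is $e^{-x_ik/u_i}+o(1)$. Hence, with overwhelming probability, the receiver stops at a stage whose parameter $U=u_i$ lies in $[(1+\eta)k,(1+3\eta)k]$.

There are $O(\log n)$ such stages. It therefore suffices to fix one and show that decoding at this stage fails with probability at most $\eps n^{-\Omega(1)}$. From now on $a,b,\sigma,x$ are evaluated at $U$.

\emph{3) Loads.} The receiver uses only the stages with $U/\Lambda\le u_i\le U$, and sums over $i$ refer to these. Their frames have length $\Theta(k)$, and every node joins the same number $w=\Theta(\log n)$ of their slots. Put $\lambda_i=x_iU/u_i$. Each group has at most $U/m$ active nodes. So the active nodes of $d$ given groups miss a given slot of stage $i$ with probability at least $e^{-d\lambda_i/s}$.

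For $\varphi\in\{f,h\}$, a Riemann sum gives
\[
s\sum_i\frac{\varphi(\lambda_i)}{\lambda_i}=\Big(1+\frac\delta2+o(1)\Big)\sigma x\int_x^{\Lambda x}\frac{\varphi(v)}{v^2}\,dv .
\]
For large $\Lambda$ these two sums exceed $(1+\delta/3)\sigma F(x)$ and $(1+\delta/3)\sigma H(x)$. By Lemma~\ref{lem:calc}(iii),
\[
\frac{h(\lambda)}\lambda=\int_0^1e^{-(1-\alpha)\lambda}g(\alpha\lambda)\,d\alpha .
\]
The $\lambda_i$ lie in a fixed compact subset of $(0,\infty)$. So for large $s$ we obtain
\begin{align}
s\sum_ig(\lambda_i)&\ge b+\Omega(\log n),\label{eq:g}\\
\sum_i\sum_{d=1}^se^{-(1-d/s)\lambda_i}g(d\lambda_i/s)&\ge(1+\delta/4)a.\label{eq:h}
\end{align}

In the list task with $b=a$, the receiver outputs the nodes whose $w$ slots are all true. For a constant $D$, Lemma~\ref{lem:frame} and~\eqref{eq:g} allow $\pi=e^{-a}n^{-\Omega(1)}$ in~\eqref{eq:moment}, with an implied constant independent of $D$. A large $D$ makes the failure probability at most $\eps/n$.

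In all other cases $b=\log(U/\eps)$, and the receiver recovers $K$ exactly by the remaining steps.

\emph{4) Scores.} Consider a node of group $r$. Give its slot in stage $i$ and window $\{t,\dots,t+s-1\}$ the weight $g(d\lambda_i/s)$, where $d=t+s-r\in\{1,\dots,s\}$. This window contains at most $s-d$ groups before $r$ and at most $d$ others. Call the slot \emph{explained} if it contains an active node of a group before $r$. The \emph{score} of the node is $-\infty$ if one of its slots is false. Otherwise it is the total weight of its unexplained slots.

Call an active node \emph{atypical} if its score is at most $(1+\delta/6)a$, and an inactive node atypical if its score is at least $(1+\delta/10)a$. We claim that for every fixed $\gamma'>0$, at most $\gamma'k$ nodes are atypical with overwhelming probability.

For the active nodes of group $r$, condition on the earlier groups. By concentration, each relevant frame has at least a fraction $e^{-(1-d/s)\lambda_i}-o(1)$ of unexplained slots. The scores are then independent, and each is a sum of $w$ independent bounded terms. By~\eqref{eq:h} and Hoeffding's inequality, each of these nodes is atypical with probability $n^{-\Omega(1)}$.

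For the inactive nodes of group $r$, assign to a slot the value $0$ if it is false, $1$ if it is explained, and $e^{g(d\lambda_i/s)}$ otherwise. An unexplained slot is true with probability at most $1-e^{-d\lambda_i/s}=e^{-g(d\lambda_i/s)}$. So the value has mean at most $1$, and by concentration its average over each frame is at most $1+o(1)$. Condition on the active nodes. The scores are then independent with $\EE e^{\text{score}}\le(1+o(1))^w=n^{o(1)}$. By Markov's inequality each of these nodes is atypical with probability at most $(k/n)n^{-\Omega(1)}$.

Each of the $2m$ counts is thus dominated by a binomial variable of mean $kn^{-\Omega(1)}$, and the claim follows from the Chernoff bound.

\emph{5) Private slots and overlaps.} A slot is \emph{private} for an active node if it contains no other active node. The slots of an active node fail to be private independently, with probabilities at most $e^{-g(\lambda_i)}$. So some active node has fewer than $\nu w$ private slots with probability at most
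\[
k\binom w{\lfloor\nu w\rfloor}\exp\Big(-s\sum_ig(\lambda_i)+O(\nu w)\Big).
\]
By~\eqref{eq:g} this is at most $\eps n^{-\Omega(1)}$ for a small constant $\nu>0$.

Fix a constant $\xi\in(0,\nu/2)$ such that any $\xi w$ slots have total weight below $\delta a/40$. A set $B$ of nodes \emph{disturbs} a node $j$ if more than $\xi w$ slots of $j$ contain a node of $B\setminus\{j\}$. For a small constant $\gamma>0$, the following holds with probability at least $1-\eps/n$:
\begin{quote}
$(*)$ Every set $B$ with $1\le|B|\le\gamma k$ disturbs fewer than $|B|/2$ nodes.
\end{quote}
Indeed, suppose $B$ disturbs all nodes of a set $T$ of size $t=\lceil|B|/2\rceil$. Reveal the choices of $B\setminus T$, and then those of $T$ one by one. In any slot shared within $B\cup T$, at least half of its nodes from $T$ find it already occupied. So at least $\xi wt/2$ of the $wt$ choices of $T$ hit an occupied slot, and each does so with conditional probability $O(\gamma)$. There are at most $2n^{3t}$ pairs $(B,T)$ for each $t$. Hence $(*)$ fails with probability at most
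\[
\sum_{t\ge1}2\big(n^32^wO(\gamma)^{\xi w/2}\big)^t,
\]
which is at most $\eps/n$ for small $\gamma$ because $w=\Theta(\log n)$.

\emph{6) Decoding.} Assume $(*)$, the bound on private slots, and the claim of step 4 with $\gamma'=2^{-m}\gamma$. The receiver treats the groups in order. It computes scores using its own decisions on the earlier groups, and accepts the nodes that score above $(1+\delta/8)a$. A node is misjudged only if it is atypical or is disturbed by the set of earlier errors. By $(*)$ and induction, there are at most $(2^r-1)\gamma'k$ errors after group $r$. So the resulting estimate $\hat K$ has at most $\gamma k$ errors.

The receiver then repeatedly replaces $\hat K$ by the set of nodes $j$ that have at least $\nu w/2$ true slots containing no node of $\hat K\setminus\{j\}$. An active node is rejected only if wrongly accepted nodes occupy more than $\nu w/2$ of its private slots. An inactive node is accepted only if missed active nodes occupy at least $\nu w/2$ of its slots. In both cases the node is disturbed by the current errors. By $(*)$ the number of errors at least halves in each round, so $\hat K=K$ after $\lceil\log_2n\rceil$ rounds. Each pass takes $O(nw)$ operations. This proves (a).\qed

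\subsection{Proof of parts (b) and (c)}
We first bound what a fixed schedule can do for a single $k$. We use repeatedly that $\varphi((1+o(1))v)=\varphi(v)+o(1)$ uniformly in $v$, for $\varphi\in\{f,h\}$.

\begin{lemma}\label{lem:single}
Under Assumption~\ref{as}, let $k\in[k_1,k_2]$ and let $K$ be a uniformly random $k$-set. Fix $\ell=O(k\log n)$ slots, of sizes $np_1,\dots,np_\ell$. If some receiver fails with probability at most $\eps'=\min\{\sqrt\eps,\eps\log n\}$, then
\begin{align}
\sum_ih(kp_i)&\ge k\,a(k)-o(k\log n),\label{eq:lowh}\\
\sum_if(kp_i)&\ge k\,b(k)-o(k\log n).\label{eq:lowf}
\end{align}
If instead $\EE N_\ell\le Ck\log n$, then~\eqref{eq:lowf} holds with $a(k)$ in place of $b(k)$.
\end{lemma}
\begin{proof}
Slot $i$ is false with probability $e^{-kp_i}+o(1)$, uniformly in $i$. So the outcomes have entropy at most $\sum_ih(kp_i)+o(\ell)$. By Fano's inequality for lists, this entropy is at least
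\[
(1-\eps')\log\binom nk-\log\binom{k+L}k-\log2 .
\]
This gives~\eqref{eq:lowh}. For~\eqref{eq:lowf}, suppose that $\sum_if(kp_i)\le k(b-\alpha\log n)$ along a subsequence, with $b=b(k)$ and a constant $\alpha>0$.

\emph{1) Hidden nodes cause failure.} Let $S$ contain each node independently with probability $p=(1-\zeta)k/n$. Obtain $K$ from $S$ by adding or deleting uniformly random nodes. With overwhelming probability $|S|\le(1-\zeta/2)k$; consider such an $S$. Let $M$ be the set of nodes outside $S$ all of whose slots meet $S$, and let $r=|K\cap M|$.

Given $S$ and $K\setminus M$, the outcomes are determined, and $K\cap M$ is a uniform $r$-subset of $M$. A successful output contains at most $r+L-1$ nodes of $M$. So if $r\ge1$, success has conditional probability at most $(r+L-1)/|M|$. Drawing the nodes of $K\setminus S$ one at a time shows that
\begin{gather*}
\PP(r\ge1\mid S)\ge1-e^{-\zeta k|M|/(2n)},\\
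\EE(r-1\mid S,\ r\ge1)\le k|M|/(n-k)=o(|M|).
\end{gather*}
Let $\psi(z)=\min\{1,\zeta kz/n\}$ for $z\ge4L$, and $\psi(z)=0$ otherwise. We conclude that
\begin{equation}\label{eq:fail}
\PP(\text{failure})\ge\Omega\big(\EE\psi(|M|)\big)-n^{-\omega(1)}.
\end{equation}

\emph{2) Large slots and heavy nodes.} Call a slot \emph{large} if it has more than $d_0=(n/k)\log^2n$ nodes. With overwhelming probability $S$ meets all large slots. Call a node \emph{heavy} if it lies in more than $W=\log^4n$ slots that are not large, and \emph{light} otherwise. At most $\ell d_0/W=o(n)$ nodes are heavy.

Call a slot \emph{open} if it is not large and contains no heavy node of $S$. Let $d_i$ be the number of light nodes in slot $i$. Since $e^vf(v)$ is increasing,
\begin{align*}
\EE\sum_{i\text{ open}}f(pd_i)&\le\sum_ie^{-p(np_i-d_i)}f(pd_i)\\
&\le\sum_if(pnp_i)=\sum_if(kp_i)+o(\ell).
\end{align*}
As $b=O(\log n)$, Markov's inequality shows that with probability $\Omega(1)$,
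\begin{equation}\label{eq:open}
\sum_{i\text{ open}}f(pd_i)\le k\Big(b-\frac\alpha2\log n\Big).
\end{equation}
Condition on a heavy part of $S$ satisfying~\eqref{eq:open}.

\emph{3) First moment.} A \emph{candidate} is a light node that lies in no open slot with $d_i<\log n$. Since $\ell\log n=o(n)$, there are $(1-o(1))n$ candidates. Let $Z'$ count the candidates $j$ all of whose open slots meet $S\setminus\{j\}$. Let $Z$ count those among them that are outside $S$. Then $Z\le|M|$ whenever $S$ meets all large slots, and $\mu:=\EE Z=(1-p)\EE Z'$.

By Harris's inequality, a candidate $j$ is counted by $Z'$ with probability at least $e^{-c_j}$, where $c_j$ is the sum of $g(p(d_i-1))$ over its open slots. Moreover,
\[
\sum_jc_j\le\frac{1+o(1)}p\Big(\sum_{i\text{ open}}f(pd_i)+o(\ell)\Big).
\]
So~\eqref{eq:open} and Jensen's inequality give $\mu\ge n^{1+\alpha/3}e^{-b}$. In both tasks this implies
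\begin{equation}\label{eq:mu}
\mu/L\to\infty,\qquad\mu\ge(n/k)\,\eps\,n^{\alpha/3}.
\end{equation}

\emph{4) Second moment.} Let $\Delta_j$ be the decrease of $Z'$ when the light node $j$ is deleted from $S$. Then $0\le\Delta_j\le Wd_0$. Also $\sum_j\Delta_j\le WZ'$, because a counted candidate has at most one indispensable node in each of its open slots. The Efron--Stein inequality gives
\[
\operatorname{Var}Z'\le\EE\sum_j\Delta_j^2\le V\,\EE Z',
\]
where $V=W^2d_0=(n/k)\log^{10}n$. Hence $\EE Z^2\le2\mu(\mu+V)$.

If $\mu\ge V$, the Paley--Zygmund inequality gives $\PP(Z\ge\mu/2)\ge1/16$, and $\psi(\mu/2)=1$. If $\mu<V$, the values $Z>16V$ and the values $Z<4L$ each contribute at most $\mu/4$ to $\EE Z$. Between these limits $\psi(Z)\ge Z/(16V)$, so $\EE\psi(Z)\ge\mu/(32V)$.

The function $\psi$ is non-decreasing and bounded by $1$. So~\eqref{eq:fail} and~\eqref{eq:mu} show that the failure probability is $\Omega(\min\{1,\eps n^{\alpha/4}\})$. This exceeds $\eps'$, a contradiction.

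For the last assertion, run steps 2 and 3 with $a(k)$ in place of $b$. They give $\EE|M|=\Omega(kn^{\alpha/3})$. Since $N_\ell\ge|M|-k$ whenever $S\subseteq K$, this contradicts $\EE N_\ell\le Ck\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(b) and (c)]
Suppose an oblivious schedule violates (b) for infinitely many $n$. Let $np_i$ be the random size of slot $i$. Fix a large constant $R$ and put $z=(1-\delta/2)\sigma(k_1)$. For $k\in[k_1,Rk_1]$, the functions $a,b,\sigma$ vary by $O(1)$, so $\lfloor zk\rfloor$ slots suffice for each such $k$.

Take $K$ uniformly random. For each $k$, Markov's inequality shows that with probability at least $1-\eps/\eps'=1-o(1)$, the realized schedule has failure probability at most $\eps'$. Since $f\ge0$, Lemma~\ref{lem:single} with $k=\lfloor t\rfloor$ gives
\[
\EE\sum_{i\le zt}f(tp_i)\ge t\big(b(k_1)-o(\log n)\big),
\]
uniformly for real $t\in[k_1,Rk_1]$, where we take $k_1$ to be an integer.

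Integrate this against $dt/t^2$. The right side becomes $(b(k_1)-o(\log n))\log R$. On the left, the slots $i\le zk_1$ contribute at most $z$ in total, because $f\le1$. A slot with $zk_1<i\le zRk_1$ contributes at most the expectation of
\[
\int_{i/z}^\infty\frac{f(tp_i)}{t^2}\,dt=\frac ziF\Big(\frac{ip_i}z\Big).
\]
The weights $1/i$ of these slots sum to $\log R+o(1)$. Let $\bar x$ be the average of $\EE\min\{ip_i/z,\log2\}$ with these weights. Lemma~\ref{lem:calc}(ii) and Jensen's inequality yield
\begin{equation}\label{eq:avg}
\frac{b(k_1)}z\le F(\bar x)+\frac1{\log R}+o(1).
\end{equation}
The same argument applied to~\eqref{eq:lowh} gives, with the same $\bar x$,
\[
\frac{a(k_1)}z\le H(\bar x)+\frac1{\log R}+o(1).
\]
The ratio $a(k_1)/z$ is bounded away from $0$. For large $R$, so are $H(\bar x)$, then $\bar x$, and then $F(\bar x)$, with bounds independent of $R$. Inserting $\bar x$ in~\eqref{eq:sigma} now gives
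\[
\sigma(k_1)\le z\big(1+O(1/\log R)+o(1)\big).
\]
For large $R$ this contradicts the definition of $z$, which proves (b).

For (c), put $z=(1-\delta/2)\kappa a(k_1)$. By Markov's inequality, the realized schedule satisfies $\EE N_{\lfloor zk\rfloor}\le Ck\log n$ with probability $1-o(1)$. The last assertion of Lemma~\ref{lem:single} then leads to~\eqref{eq:avg} with $a(k_1)$ in place of $b(k_1)$. Since $F\le1/\kappa$, this is impossible for large $R$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{FBS} M.~Frey, I.~Bjelakovi\'c and S.~Sta\'nczak, ``User activity detection via group testing and coded computation,'' arXiv preprint, January 2017.
\bibitem{Chan} C.~L. Chan, P.~H. Che, S.~Jaggi and V.~Saligrama, ``Non-adaptive probabilistic group testing with noisy measurements: Near-optimal bounds with efficient algorithms,'' in \emph{Proc. Allerton Conference}, 2011.
\bibitem{DVPS} A.~G. D'yachkov, I.~V. Vorobyev, N.~A. Polyanskii and V.~Yu. Shchukin, ``Almost disjunctive list-decoding codes,'' arXiv:1407.2482.
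\bibitem{ZH} W.~Zhang and L.~Huang, ``On OR many-access channels,'' arXiv:1701.03620.
\bibitem{JAS} O.~Johnson, M.~Aldridge and J.~Scarlett, ``Performance of group testing algorithms with near-constant tests per item,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, 2019.
\bibitem{TS} T.-K. Tran and J.~Scarlett, ``Improved constants in the Kautz--Singleton construction for probabilistic group testing,'' arXiv:2611.25468.
\bibitem{CGHL} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth and P.~Loick, ``Optimal group testing,'' in \emph{Proc. COLT}, 2020; arXiv:1911.02287.
\bibitem{MS} D.~McMorrow and J.~Scarlett, ``Optimal non-adaptive group testing with one-sided error guarantees,'' arXiv:2506.10374.
\bibitem{DM} P.~Damaschke and A.~Sheikh Muhammad, ``Competitive group testing and learning hidden vertex covers with minimum adaptivity,'' \emph{Discrete Math. Algorithms Appl.}, vol.~2, no.~3, 2010.
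\bibitem{KG} J.~Koml\'os and A.~G. Greenberg, ``An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~2, 1985.
\bibitem{YKE} R.~C. Yavas, V.~Kostina and M.~Effros, ``Random access channel coding in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~4, 2021.
\bibitem{YGA} L.~Yang, Y.~Gilad and M.~Alizadeh, ``Practical rateless set reconciliation,'' in \emph{Proc. ACM SIGCOMM}, 2024.
\bibitem{MT} M.~M\'ezard and C.~Toninelli, ``Group testing with random pools: Optimal two-stage algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{DR} D.~Dubhashi and D.~Ranjan, ``Balls and bins: A study in negative dependence,'' \emph{Random Structures \& Algorithms}, vol.~13, no.~2, 1998.
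\end{thebibliography}
\end{document}
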